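\documentclass[a4paper,reqno,12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Comparing power and weights by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Kurz has shown that a normalized power vector which can itself serve as a weight vector of a weighted
  game is within $\Vert\cdot\Vert_1$-distance $4\Delta/\min\{q,1-q\}$ of the relative weights. Here
  $\Delta$ is the largest relative weight and $0<q<1$ is the relative quota. He later lowered the constant
  to $2$. We give a short, self-contained proof with the constant $2$. It rounds two explicit fractional
  coalitions and needs neither an ordering of the voters nor a case distinction.
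\end{abstract}

\maketitle

\section{Introduction}

Suppose that four parties hold $45$, $25$, $20$, and $10$ seats in a council where a motion needs $51$
votes. The largest party wins with any partner, and the other three win if they unite. So nothing would
change if the parties had $2$, $1$, $1$, and $1$ votes, of which $3$ were needed. The relative weights
$(0.45,0.25,0.2,0.1)$ and $(0.4,0.2,0.2,0.2)$ thus describe the same voting rule, although their
$\Vert\cdot\Vert_1$-distance is $0.2$. Several power indices select one such description and declare it to
be the distribution of power. The minimum sum representation index \cite{FK} selects the second vector in
our example, and further indices of this kind are studied in \cite{KK}.

How far can such a power vector be from the given weights? For a game with relative weights $w$, largest
relative weight $\Delta$, and relative quota $0<q<1$, one looks for a bound
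\begin{equation}
  \label{ie_goal}
  \Vert w-x\Vert_1\le \frac{c\Delta}{\min\{q,1-q\}}
\end{equation}
for the power vector $x$. In the notation of Section~\ref{sec_preliminaries}, the main theorem of Kurz
\cite{K1} reads as follows.

\begin{Theorem}[{\cite[Theorem 3.15]{K1}}]
  \label{thm_kurz}
  Let $w$ be normalized, $0<q<1$, and $x=\varphi([q;w])$ for an efficient\footnote{The normalization of $x$
  is implicit in \cite[Theorem 3.15]{K1} and explicit in \cite[Corollary 3.14]{K1}, from which that theorem
  is deduced. It cannot be dropped, since $[q/2;w/2]=[q;w]$ and $\Vert w-w/2\Vert_1=\frac12$, however small
  $\Delta$ is.} power index $\varphi$. If $[q';x]=[q;w]$ for some $q'\in(0,1)$, then
  Inequality~\eqref{ie_goal} holds with $c=4$.
\end{Theorem}

For the nucleolus, Inequality~\eqref{ie_goal} with $c=2$ had been obtained by Kurz, Napel, and Nohn
\cite[Lemma 1]{KNN}. The proof of Theorem~\ref{thm_kurz} in \cite{K1} builds on that work. It treats
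$q'\ge q$ with a lemma on winning coalitions and $q'<q$ with a lemma on losing coalitions, see
\cite[Lemmas 3.9 and 3.13]{K1}. Each lemma orders the voters by the ratios $x_i/w_i$, builds a coalition
greedily, and estimates its $x$-weight by comparing average ratios. Each estimate splits again into two
cases, depending on where the greedy process stops. The closest earlier result is in the revised version of
\cite{K2}, where Kurz sharpens these estimates and obtains Theorem~\ref{thm_kurz} with $c=2$, see
\cite[Theorem 4.3 and Corollary 5.1]{K2}. So the constant $2$ is not new, and our contribution is the proof.

The cases arise because the two weights of a greedy coalition have to be compared after it has been built.
We start instead from a \emph{fractional} coalition whose $x$-weight and $w$-weight are known exactly. Their
difference is $\frac12\min\{q,1-q\}\Vert w-x\Vert_1$. Rounding to an ordinary coalition does not raise the
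$x$-weight and costs less than $\Delta$ of the $w$-weight. If the difference were at least $\Delta$, then
two such roundings would give a winning coalition whose $x$-weight is at most that of a losing one. This is
impossible if $x$ represents the game.

The tools are classical. Fractional coalitions, and perturbations of the constant ones in the direction of a
given coalition, are basic in the work of Aumann and Shapley \cite{AS}. That one fractional coordinate
suffices under one linear constraint is familiar from Dantzig's treatment of the knapsack problem \cite{D}.
We prove this fact by the usual step of moving fractional coordinates until one becomes integral, as in Beck
and Fiala \cite{BF} or in pipage rounding \cite{AgS}. Einy and Haimanko \cite{EH} have recently rounded
fractional coalition profiles for a different purpose, namely to show that certain simple games are
approximately weighted.

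Section~\ref{sec_preliminaries} fixes the notation. In Section~\ref{sec_main} we recall why $c<2$ is
impossible and then give the proof for $c=2$, which is entirely contained in Subsection~\ref{subsec_upper}.
Section~\ref{sec_implications} obtains the known bounds for the weight polytope and the nucleolus from the
same argument. We conclude in Section~\ref{sec_conclusion}.

\section{Preliminaries}
\label{sec_preliminaries}

\subsection{Weighted games and power indices}
The subsets of the set of voters $N=\{1,\dots,n\}$ are called \emph{coalitions}. For
$w\in\mathbb{R}^n_{\ge0}$ we put $w(S)=\sum_{i\in S}w_i$ and $\Delta(w)=\max_i w_i$. A vector $w$ is
\emph{normalized} if it is non-negative and $w(N)=1$, which implies $\Delta(w)>0$. Given $0<q\le w(N)$, a
coalition $S$ is \emph{winning} in the \emph{weighted game} $v=[q;w]$ if $w(S)\ge q$, and \emph{losing}
otherwise. We write $v(S)=1$ and $v(S)=0$, respectively. Thus $[q;w]=[q';x]$ says that the two
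\emph{representations} $(q;w)$ and $(q';x)$ have the same winning coalitions. A \emph{power index} $\varphi$
assigns a vector $\varphi(v)\in\mathbb{R}^n$ to each weighted game $v$ with $n$ voters. It is
\emph{efficient} if $\Vert\varphi(v)\Vert_1=1$ for all $v$, where $\Vert y\Vert_1=\sum_i|y_i|$.

\subsection{Fractional coalitions}
A \emph{fractional coalition} is a point $z\in[0,1]^n$, and its $w$-weight is $w\cdot z=\sum_i w_iz_i$. We
call a coordinate $z_i$ \emph{fractional} if $0<z_i<1$. The indicator vector of a coalition $S$ is denoted
by $\one_S$, so that $w\cdot\one_S=w(S)$. We abbreviate $\one_N$ by $\one$.

\section{Inequalities between two representations}
\label{sec_main}

\subsection{A lower bound for the constant}
The game in which every non-empty coalition wins, used also in \cite[Lemma 3.7]{K1}, shows which constant we
should aim at. The upper bound does not depend on this observation.

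\begin{Proposition}
  \label{prop_lower}
  Theorem~\ref{thm_kurz} becomes false if $4$ is replaced by a constant $c<2$.
\end{Proposition}
\begin{proof}
  For $n\ge2$ and $0<\varepsilon<\frac1n$ let $q=\frac1n$, $w=\frac1n\one$, and
  $x=(1-(n-1)\varepsilon,\varepsilon,\dots,\varepsilon)$. Then $[q;w]=[\varepsilon;x]$, and an efficient
  power index may assign $x$ to this game. We have $\Delta(w)=\min\{q,1-q\}$, while
  $\Vert w-x\Vert_1=2(n-1)\left(\frac1n-\varepsilon\right)$ can be arbitrarily close to $2$.
\end{proof}

\subsection{The upper bound}
\label{subsec_upper}
We begin with the rounding step.

\begin{Lemma}
  \label{lemma_rounding}
  Let $w$ and $x$ be normalized. For each $z\in[0,1]^n$ there is a coalition $A$ with
  $x(A)\le x\cdot z$ and $w(A)>w\cdot z-\Delta(w)$.
\end{Lemma}
\begin{proof}
  If $z$ has two fractional coordinates, choose a vector $h\ne0$ supported on these two with $x\cdot h=0$,
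  and choose its sign so that $w\cdot h\ge0$. Move $z$ in direction $h$ until one of the two coordinates
  reaches $0$ or $1$. This preserves $x\cdot z$, does not decrease $w\cdot z$, and reduces the number of
  fractional coordinates. Repeat until at most one is left. Rounding it down to $0$ does not increase the
  $x$-weight and lowers the $w$-weight by less than $\Delta(w)$.
\end{proof}

\begin{Theorem}
  \label{thm_main}
  Let $w$ and $x$ be normalized and $0<q<1$. If $[q;w]=[q';x]$ for some quota $q'$, then
  $$
    \Vert w-x\Vert_1<\frac{2\Delta(w)}{\min\{q,1-q\}}.
  $$
\end{Theorem}
\begin{proof}
  Put $\mu=\min\{q,1-q\}$ and $d=\frac12\Vert w-x\Vert_1$, and suppose that $\mu d\ge\Delta(w)$. Let
  $S=\{i\in N\mid w_i>x_i\}$ and $u=\one_S-x(S)\one$. Since $w(N)=x(N)=1$, we have
  $$
    x\cdot u=0\qquad\text{and}\qquad w\cdot u=w(S)-x(S)=d.
  $$
  As $|u_i|\le1$ for all $i$, both $q\one+\mu u$ and $(1-q)\one+\mu u$ lie in $[0,1]^n$.
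  Lemma~\ref{lemma_rounding} rounds them to coalitions $A$ and $B$ with
  \begin{align*}
    x(A)&\le q, & w(A)&>q+\mu d-\Delta(w)\ge q,\\
    x(B)&\le 1-q, & w(B)&>1-q+\mu d-\Delta(w)\ge 1-q.
  \end{align*}
  By the inequalities on the right, $A$ is winning and $N\setminus B$ is losing. Those on the left now give
  $q'\le x(A)\le q\le x(N\setminus B)<q'$, a contradiction.
\end{proof}

Taking $x=\varphi([q;w])$ proves Theorem~\ref{thm_kurz}, with $c=2$ in place of $c=4$. Note that voters of
weight zero and quotas $q\le\Delta(w)$ need no separate treatment.

\section{Implications for the weight polytope and the nucleolus}
\label{sec_implications}

The bound with $c=2$ is also known for two kinds of vectors that need not represent the game. The
\emph{weight polytope} of a weighted game $v$ consists of the normalized vectors $x$ with $x(W)\ge x(L)$ for
all winning coalitions $W$ and all losing coalitions $L$, see \cite{K2}. The \emph{nucleus} consists of the
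normalized vectors $x$ that minimize the maximum excess $E(x)=\max_{T\subseteq N}\,(v(T)-x(T))$. It contains
the nucleolus \cite{S} if, as in \cite{K1}, individual rationality is not imposed. A rescaling in the above
proof recovers both results, cf.\ \cite[Corollary 5.1]{K2}, \cite[Corollary 3.10]{K1}, and
\cite[Lemma 1]{KNN}.

\begin{Corollary}
  Let $w$ be normalized and $0<q<1$. Each $x$ in the weight polytope or in the nucleus of $[q;w]$ satisfies
  $\Vert w-x\Vert_1\le 2\Delta(w)/\min\{q,1-q\}$.
\end{Corollary}
\begin{proof}
  Let $x$ be a normalized vector violating the bound, so that $\mu d>\Delta(w)$ in the notation of the
  previous proof. The construction of $B$ did not use $q'$. So $N\setminus B$ is again losing, with
  $x(N\setminus B)\ge q$. Now apply Lemma~\ref{lemma_rounding} to $\theta(q\one+\mu u)$, where
  $\theta=(q+\Delta(w))/(q+\mu d)<1$. This gives a winning coalition $A$ with $x(A)\le\theta q<q$. Since
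  $x(A)<x(N\setminus B)$, the vector $x$ is not in the weight polytope. Since
  $E(x)\ge1-x(A)>1-q\ge E(w)$, it is not in the nucleus.
\end{proof}

\section{Conclusions and further directions}
\label{sec_conclusion}

The proof explains each term of Inequality~\eqref{ie_goal}. The number $\min\{q,1-q\}$ is the distance from
$q\one$ to the boundary of the unit cube, $\Delta$ bounds the cost of rounding one voter, and the factor $2$
converts $w(S)-x(S)$ into $\Vert w-x\Vert_1$.

The examples in Proposition~\ref{prop_lower} have quotas tending to zero, and they give unequal power to
voters of equal weight. They therefore do not determine the best constant for a prescribed quota or for a
particular index, such as the minimum sum representation index. Since Lemma~\ref{lemma_rounding} applies to
every fractional coalition, other starting points than ours may be useful for such questions.

\end{document}
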